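# Catastrophic Forgetting in Two-Layer Networks at a Constant Number of Tasks per Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide neural networks forget less, but the usual explanation comes from linear models, in which a parameter can be added only by adding an input coordinate. We analyze a nonlinear two-layer network of width $m$ on $p$-dimensional inputs. Its normalized hidden weights are trained by gradient flow on a sequence of random orthogonal transformation tasks. For activations whose low-order Hermite coefficients vanish, and for any polynomial relation between $m$ and $p$, we determine the limiting risk on every past task over sequences whose length is proportional to the parameter count $N=mp$. The risk is an explicit function of the age of the task divided by $N$. On this time scale every neuron turns through a constant angle, so the network does not remain near its initialization. Plain training therefore retains a number of tasks proportional to $N$, and no method, including joint training, can improve on this by more than a logarithmic factor. For activations such as $\tanh$, we show in an iterated limit that the linear part of a memory lasts about $p$ tasks, while the remainder lasts about $N$.

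## 1 Introduction

A network that is trained on one task after another tends to lose its accuracy on the earlier ones. Methods such as Elastic Weight Consolidation [1] and Synaptic Intelligence [2] were designed to limit this catastrophic forgetting. Experiments show that much of their benefit can also be obtained by making the network wider [3, 4].

Goldfarb and Hand [4] explained this effect in a linear model. For two regression tasks with $n$ examples, related by a random orthogonal transformation of $\mathbb R^p$, they bounded the forgetting by a multiple of $\sqrt{n/p}$. They named nonlinear models as a next step, and asked that continual learning algorithms be measured against heavily overparameterized baselines.

In a linear model, $p$ is both the input dimension and the number of parameters. In the experiments, the input dimension is fixed and the width $m$ grows. The linear theory therefore leaves open whether the number of tasks that a network retains grows like its parameter count $N=mp$. Answering this requires following the training through about $N$ tasks, by which time the weights have moved far from their initial values.

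We carry out this analysis for a two-layer network. Our main result gives the entire forgetting curve. After $\tau$ further tasks, the risk on any given task is asymptotically

$$
\mathcal R\big(e^{-v\tau/(2N)}\big), \tag{1}
$$

where the function $\mathcal R$ and the constant $v$ are explicit in the data and the activation. For small $\tau/N$, the training error of the task is proportional to $\tau/N$.

This paper makes three contributions:

- We prove (1) for arbitrary data, at all polynomial widths, for activations whose low-order Hermite coefficients vanish.
- We deduce that plain sequential training of these networks retains as many tasks as any algorithm, up to a logarithmic factor.
- We show that for activations such as $\tanh$, width protects the nonlinear part of a memory but not its linear part.

## 2 Analysis of Catastrophic Forgetting in a Two-Layer Network

### 2.1 Network Model for a Sequence of Tasks

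The base task consists of inputs $x_1,\dots,x_n\in\mathbb R^p$, responses $y\in\mathbb R^n$, and a distribution of test pairs $(x,y_*)$. All inputs have norm $\sqrt p$. Task $t$ is obtained by applying $O_t$ to all inputs, where $O_1,O_2,\dots$ are independent, uniformly random orthogonal matrices.

The network has unit weight vectors $U=(u_1,\dots,u_m)$ in $\mathbb R^p$ and computes

$$
f_U(x)=\frac1{\sqrt m}\sum_{j=1}^m\sigma(u_j\cdot x).
$$

The activation $\sigma\ne0$ is odd and extends to a bounded holomorphic function on a strip around the real axis, as $\tanh$ and $\sin$ do. Fixed output weights $\pm1$ can be absorbed into the $u_j$.

The initial weights $U_0$ are independent and uniform on the sphere. Task $t$ is learned by gradient flow on the spheres, started at $U_{t-1}$:

$$
\dot u_j=-\frac1p(I-u_ju_j^\top)\nabla_{u_j}\,\frac12\sum_{i=1}^n\big(f_U(O_tx_i)-y_i\big)^2. \tag{2}
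$$

An analytic gradient flow on a compact manifold converges [5], and we call the limit $U_t=(u_j(t))_j$. There is no replay and no penalty, and the network is not told which task an input belongs to. The risk on task $t$ is

$$
R_t(U)=\mathbb E_{(x,y_*)}\big(f_U(O_tx)-y_*\big)^2 .
$$

Training error is the special case in which the test distribution is uniform on the training set.

Let $\sigma_k$ be the coefficients of $\sigma$ in the orthonormal Hermite basis, and set

$$
\phi(s)=\sum_k\sigma_k^2s^k,\qquad \kappa(s)=s\phi'(s).
$$

For standard Gaussians $h,h'$ with correlation $s$, we have $\mathbb E\,\sigma(h)\sigma(h')=\phi(s)$ and $\mathbb E\,\sigma'(h)\sigma'(h')=\phi'(s)$. Applying these functions entrywise, define

$$
\Gamma=\Big(\frac{x_i\cdot x_k}{p}\Big)_{i,k},\quad \gamma=\Big(\frac{x\cdot x_i}{p}\Big)_i,\quad K=\kappa(\Gamma),\quad \Phi=\phi(\Gamma).
$$

We assume that $\lambda=\lambda_{\min}(K)>0$. Since $\sigma$ is not a polynomial, this holds whenever no two training inputs are parallel. With $w_\rho=K^{-1}\kappa(\rho\gamma)$, the quantities in (1) are

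$$
v=y^\top K^{-1}y+\operatorname{tr}(K^{-1}\Phi), \tag{3}
$$

$$
\mathcal R(\rho)=\mathbb E_{(x,y_*)}\Big[(w_\rho^\top y-y_*)^2+\phi(1)-2w_\rho^\top\phi(\rho\gamma)+w_\rho^\top\Phi w_\rho\Big]. \tag{4}
$$

### 2.2 Relation to the Linear Model

The base task may be the latent space model of [4] with normalized inputs, or any other data set. In the linear model, training on a task moves the parameters to the nearest interpolating point. Here each single task does nearly the same, and $v/p$ is the limiting mean squared length of that move. As $\Phi\preceq K$, we have $v\le\|y\|^2/\lambda+n$. Thus $v$ plays the role of the sample size in the linear bound.

### 2.3 Main Results

Constants $C$ may depend on $\sigma$, on $n$, on the numbers $a$ and $\alpha$ below, on upper bounds for $\|y\|$ and $\mathbb Ey_*^2$, and on a lower bound for $\lambda$. They do not depend on $m$ or $p$.

**Assumption 2.1.** For some integer $a\ge1$, we have $p\le m^a$, $m\le p^a$, and $\sigma_k=0$ for all $k<84a$.

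Only $42a$ odd coefficients need to be cancelled. A suitable combination of $\tanh(h),\tanh(2h),\dots,\tanh((42a+1)h)$ therefore satisfies the assumption.

We first record a limit that applies to every training method.

**Proposition 2.2.** *Let $\eta\in(0,1)$ and $T\ge C\eta^{-2}N\log(N/\eta)$. With probability at least $1-e^{-N}$, every $U$ has average training error at least $\|y\|^2/n-\eta$ on tasks $1,\dots,T$.*

The value $\|y\|^2/n$ is the error of the zero predictor. Our main result describes plain training when the number of tasks is proportional to $N$.

**Theorem 2.3.** *Let Assumption 2.1 hold and fix $\alpha>0$. Let $t\ge1$ and $\tau\ge0$ satisfy $t+\tau\le\alpha N$, and put $\rho=e^{-v\tau/(2N)}$. Then*

$$
\big|\mathbb E\,R_t(U_{t+\tau})-\mathcal R(\rho)\big|\le C\min(m,p)^{-1/52}. \tag{5}
$$

*Moreover, with probability at least $1-C/N$, each of the first $\alpha N$ tasks is fitted exactly at the end of its own training, and*

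$$
\max_j\big|u_j(t)\cdot u_j(t+\tau)-\rho\big|\le C\min(m,p)^{-1/52}. \tag{6}
$$

The curve runs from $\mathcal R(1)$, the risk just after learning, to $\mathcal R(0)=\mathbb Ey_*^2+\phi(1)$, the risk of an untrained network. The function $\mathcal R$ is smooth on $[0,1]$, so the expected performance drop is at most $C\tau/N+o(1)$.

For the training error, $w_1$ is a standard basis vector. This gives $\mathcal R(1)=0$ and $\mathcal R'(1)=-2\phi'(1)$, and hence

$$
\mathbb E\,R_t(U_{t+\tau})=\phi'(1)\,v\,\frac{\tau}{N}+O\Big(\frac{\tau^2}{N^2}\Big)+o(1).
$$

So $N\ge CT/\eta$ parameters keep the expected training error of each of $T$ tasks below $\eta+o(1)$. By Proposition 2.2, any method that improves on the zero predictor by a constant needs $N\log N\gtrsim T$. For these networks, a continual learning algorithm can thus save at most a logarithmic factor in width.

Our second theorem removes the condition on the Hermite coefficients and takes the two limits in sequence. Suppose that $\sigma_1\ne0$, as for $\tanh$, and that (2) is run for a fixed time $s_0>0$ on each task. Put

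$$
L=K^{-1}(I-e^{-s_0K}),\qquad \bar\kappa(s)=\kappa(s)-\sigma_1^2s,\qquad V(\nu)=L\big(yy^\top+\Phi+(\nu-1)\sigma_1^2\Gamma\big)L.
$$

Let $\nu_*$ solve the linear equation $2\nu\operatorname{tr}(\Gamma L)=\operatorname{tr}(\Gamma V(\nu))$, and let $\bar v=\operatorname{tr}(\bar\kappa(\Gamma)V(\nu_*))$.

**Theorem 2.4.** *In this setting, fix $\Gamma,\gamma,y$ and $\alpha$. Let $t=1+\lfloor\theta_0p\rfloor$ and $\tau=\lfloor\theta p\rfloor$, where $\theta_0,\theta\in[0,\alpha m]$ may depend on $m$ but not on $p$. Then*

$$
\lim_{m\to\infty}\limsup_{p\to\infty}\Big|\mathbb Ef_{U_{t+\tau}}(O_tx)-\big[\rho_1\sigma_1^2\gamma+\bar\kappa(\bar\rho\gamma)\big]^\top Ly\Big|=0,
$$

*where $\rho_1=e^{-\sigma_1^2\operatorname{tr}(\Gamma L)\tau/p}$ and $\bar\rho=e^{-\bar v\tau/(2N)}$.*

Forgetting now has two stages. The linear part of the mean prediction disappears after about $p$ tasks, at a rate that does not depend on the width. The nonlinear part survives for about $N$ tasks. In particular, some condition on the activation is necessary in Theorem 2.3.

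### 2.4 Proof Sketch of Theorem 2.3

Suppose that the neurons are nearly orthogonal. One task moves each neuron by about $N^{-1/2}$, and we need the mean of this move to accuracy $o(1/N)$. We delete the neuron and observe that the training of the others depends on its preactivations very slowly. This dependence is close to a polynomial of low degree, to which the activation is orthogonal. It follows that each neuron performs an almost unbiased random walk on the sphere, and near-orthogonality persists for $\alpha N$ tasks.

We then compare the run with one that skips task $t$. The second run is independent of $O_t$, so its predictions on task $t$ are easy to describe. The difference between the runs is the memory of the task. We show that the norm of this difference grows by at most a constant factor, and that its component along the inputs of task $t$ shrinks by $\rho$. A Taylor expansion in the difference gives (4). The full proof is in Appendices A–C.

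## 3 Discussion

Theorem 2.3 shows that the ratio of parameters to data, which governs forgetting in the linear model of [4], can also govern it in a nonlinear network. The mechanism is a slow drift of the representation: by (6), each neuron turns at a rate of $v/(2N)$ per task. The network still fits every new task after its original weights have been largely overwritten.

The results have several limits. The output layer is fixed, the hidden weights are normalized, and $n$ does not grow. We treat rotations and not pixel permutations. The constant $84$ comes from the proof and we do not expect it to be sharp. For $\tanh$ we obtain only the mean prediction, and only in an iterated limit.

Most exact results on forgetting concern linear models [6, 7, 8, 9, 10]. For networks, Doan et al. [11] use a fixed tangent kernel, and Shan, Li and Sompolinsky [12] give a statistical mechanics theory of Gibbs learning. Lee, Goldt and Saxe [13] study two tasks in a teacher–student model, and Graldi et al. [14] study the role of feature learning at large width. The closest guarantee at finite width is due to Taheri, Ghosh and Mazumdar [15]. They handle growing samples from XOR-cluster tasks with a quadratic activation, for $T$ polylogarithmic in $p$ and width of order $p^8T^4$. In our setting, width of order $T/p$ suffices for polynomially many tasks. We know of no earlier forgetting formula for a nonlinear network over a number of tasks proportional to its parameter count.

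Several ideas used here come from earlier work. High-degree nonlinearities suppress interference in dense associative memories [16] and in the memorization results of Daniely [17] and Bubeck et al. [18], where all data are available at once. The separation of polynomial degrees in high dimension is developed in [19]. Deleting a neuron or a task is a form of the cavity method [20]. The first step in the proof of Theorem 2.4 follows the order parameter method of Saad and Solla [21].

A natural next question is the joint limit for $\tanh$ at polynomial width. We expect the component of degree $k$ to be lost after about $\min(p^k,N)$ tasks, but we have not proved this.

## References

[1] J. Kirkpatrick et al. Overcoming catastrophic forgetting in neural networks. *PNAS*, 2017.

[2] F. Zenke, B. Poole, S. Ganguli. Continual learning through synaptic intelligence. *ICML*, 2017.

[3] S. I. Mirzadeh et al. Wide neural networks forget less catastrophically. *ICML*, 2022.

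[4] D. Goldfarb, P. Hand. Analysis of catastrophic forgetting for random orthogonal transformation tasks in the overparameterized regime. arXiv:2207.06475.

[5] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.

[6] I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

[7] S. Lin, P. Ju, Y. Liang, N. Shroff. Theory on forgetting and generalization of continual learning. *ICML*, 2023.

[8] D. Goldfarb, I. Evron, N. Weinberger, D. Soudry, P. Hand. The joint effect of task similarity and overparameterization on catastrophic forgetting: an analytical model. *ICLR*, 2024.

[9] D. Goldfarb, P. Hand. Analysis of overparameterization in continual learning under a linear model. arXiv:2502.10442.

[10] G. Karpel et al. Optimal L2 regularization in high-dimensional continual linear regression. arXiv:2601.13844.

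[11] T. Doan et al. A theoretical analysis of catastrophic forgetting through the NTK overlap matrix. *AISTATS*, 2021.

[12] H. Shan, Q. Li, H. Sompolinsky. Order parameters and phase transitions of continual learning in deep neural networks. arXiv:2407.10315.

[13] S. Lee, S. Goldt, A. Saxe. Continual learning in the teacher-student setup: impact of task similarity. *ICML*, 2021.

[14] J. Graldi et al. The importance of being lazy: scaling limits of continual learning. *ICML*, 2025.

[15] H. Taheri, A. Ghosh, A. Mazumdar. On the theory of continual learning with gradient descent for neural networks. arXiv:2510.05573.

[16] D. Krotov, J. Hopfield. Dense associative memory for pattern recognition. *NeurIPS*, 2016.

[17] A. Daniely. Neural networks learning and memorization with (almost) no over-parameterization. *NeurIPS*, 2020.

[18] S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and size of the weights in memorization with two-layers neural networks. *NeurIPS*, 2020.

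[19] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.

[20] M. Mézard, G. Parisi, M. Virasoro. *Spin Glass Theory and Beyond*. World Scientific, 1987.

[21] D. Saad, S. Solla. On-line learning in soft committee machines. *Physical Review E*, 1995.

[22] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206, 1986.

[23] S. Ethier, T. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

## Appendix A: Supporting Lemmas

In Appendices A–C, Assumption 2.1 holds and $N$ is large. Set

$$
\varepsilon=\min(m,p)^{-1/26},\qquad \mu=\varepsilon^6,\qquad \ell=28a.
$$

Then $m^{-1/2},p^{-1/2}\le\varepsilon^{13}$ and $m\varepsilon^{\ell-2}\le1$, and $\sigma_k=0$ for $k<3\ell$. Also, $\varepsilon$ is at most a fixed negative power of $N$. Call $U$ *incoherent* if $|u_j\cdot u_l|\le\mu$ for all $j\ne l$.

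An event is *overwhelming* if its complement has probability $O(N^{-D})$ for every $D$. As is common in random matrix theory, we write $X\prec b$ or $X=O_\prec(b)$ if $\{\|X\|\le N^cb\}$ is overwhelming for every $c>0$. These statements are uniform in all deterministic parameters. We use three standard facts, always with $b\ge N^{-C}$.

- **(F1)** Such bounds survive union bounds of polynomial size. By a net argument, they hold uniformly over a parameter set of bounded dimension and polynomial diameter, when the dependence on the parameter is polynomially Lipschitz.
- **(F2)** If $X\prec b$ and $X$ has polynomially bounded moments, then $\|X\|_{L^q}\prec b$ for each $q$. Quantities defined only on an overwhelming event are set to zero elsewhere.
- **(F3)** If a bounded adapted process has increments that are conditionally $O_\prec(b)$, then its martingale part over $\alpha N$ steps is uniformly $O_\prec(b\sqrt N)$. This follows from truncation and Azuma's inequality.

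**Coordinates.** Fix a test input and let $d=n+1$. There are unit vectors $z_1,\dots,z_n,z\in\mathbb R^d$ such that the rotated training and test inputs are $Gz_i$ and $Gz$, where $G/\sqrt p$ is a uniformly random $p\times d$ matrix with orthonormal columns. We write

$$
G=WS^{-1/2},\qquad S=W^\top W/p,
$$

with $W$ standard Gaussian. Then $S-I\prec p^{-1/2}$.

Let $g_j=G^\top u_j$ and $\psi(g)=(\sigma(g\cdot z_i))_i$. Let $J(g)$ be the $d\times n$ matrix with columns $\sigma'(g\cdot z_i)z_i$. Define

$$
r=y-\frac1{\sqrt m}\sum_j\psi(g_j),\qquad \hat K=\frac1m\sum_jJ(g_j)^\top\Big(I-\frac{g_jg_j^\top}p\Big)J(g_j).
$$

The flow (2) becomes

$$
\dot u_j=\frac{(G-u_jg_j^\top)J(g_j)r}{p\sqrt m},\qquad \dot g_j=\frac1{\sqrt m}\Big(I-\frac{g_jg_j^\top}p\Big)J(g_j)r,\qquad \dot r=-\hat Kr. \tag{7}
$$

From now on, symbols without a flow time refer to time $0$. We also put

$$
c=\int_0^\infty r(s)\,ds,\qquad M=\int_0^\infty r(s)\Big(\int_0^sr(s')\,ds'\Big)^\top ds.
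$$

To *delete* neurons means to omit them from the sums defining $r$ and $\hat K$, leaving $m$ unchanged.

**Lemma A.1.** *Let $U$ be incoherent, let $z$ be a unit vector, and put $h_l=u_l^\top Wz$. Let $\omega_l=\operatorname{tr}(A_l^\top W)+\beta_l$, where $A_l,\beta_l$ are deterministic and complex, with $\|A_l\|_F,|\beta_l|\le\delta=O(\varepsilon)$. For sums over any fixed set of neurons,*

$$
\Big\|\frac1{\sqrt m}\sum_l\sigma(h_l)\Big\|_{L^q}\le C_q,\qquad \frac1{\sqrt m}\sum_l\big[\sigma(h_l+\omega_l)-\sigma(h_l)\big]=F+O_\prec(\delta\varepsilon),
$$

*where $\|F\|_{L^q}\le C_q\delta$ for every $q\ge2$.*

*Proof.* Let $F_k=m^{-1/2}\sum_l\sigma^{(k)}(h_l)\omega_l^k/k!$ and $F=F_1+\dots+F_{\ell-1}$. Since $\omega_l\prec\delta$, the Taylor remainder is $O_\prec(\sqrt m\,\delta^\ell)=O_\prec(\delta\varepsilon)$.

The variable $\sigma^{(k)}(h_l)$ is orthogonal to all polynomials in $W$ of degree less than $3\ell-k$. Hence for $k<\ell$, the variable $F_k$ is orthogonal to all polynomials of degree less than $\ell$. Integration by parts gives $\mathbb E\nabla^iF_k=0$ for $i<\ell$.

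For Hilbert-valued functions of a Gaussian vector, $\|H-\mathbb EH\|_{L^q}\le C_q\|\nabla H\|_{L^q}$, with the Hilbert–Schmidt norm on the gradient [22]. Applying this $\ell$ times gives

$$
\|F_k\|_{L^q}\le C_q\|\nabla^\ell F_k\|_{L^q}.
$$

The $\ell$-th derivative of the $l$-th summand has boundedly many terms. Each is a bounded scalar, times $\omega_l^{k-i}$, times a tensor product of $i$ copies of $A_l$ and $\ell-i$ copies of $u_lz^\top$. Two tensor factors belonging to different neurons have inner product $O(\varepsilon)$. For $k=0$ this gives $\|\nabla^\ell F_0\|^2\le C(1+m\varepsilon^\ell)\le C$.

For $k\ge1$, every term contains a factor $\omega_l$ or $A_l$ of size $\delta$. In the inner product of two terms we extract one such factor from each, which uses at most two of the $\ell$ pairs of tensor factors. Therefore

$$
\|\nabla^\ell F_k\|_{L^q}^2\le C_q\delta^2(1+m\varepsilon^{\ell-2})\le C_q\delta^2.\qquad\square
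$$

Apply the lemma with $A_l=u_l((P-I)z)^\top$, uniformly over $\|P-I\|\le\varepsilon^{12}$, and then take $P=S^{-1/2}$. For incoherent $U$ we obtain

$$
f_U(Gz)-f_U(Wz)\prec\varepsilon^{12}. \tag{8}
$$

For any $U,U'$ and unit vectors $z,z'$, we also have

$$
\mathbb Ef_U(Wz)=0,\qquad \mathbb Ef_U(Wz)f_{U'}(Wz')=\frac1m\sum_{j,l}\phi\big((u_j\cdot u_l')(z\cdot z')\big). \tag{9}
$$

If $|u_j\cdot u'_l|\le\mu$ for $j\ne l$, the off-diagonal terms contribute $O(m\mu^{3\ell})=O(\varepsilon)$.

**Lemma A.2.** *Let $U$ be incoherent and delete at most $1/\mu$ neurons. Start (7) from*

$$
g_l=P(W^\top\tilde u_l+\beta_l),
$$

*where $P,\tilde u_l,\beta_l$ are deterministic and complex, and $P-I$, $\tilde u_l-u_l$ and $\beta_l$ have norm $O(\varepsilon)$. Then $r\prec1$ and $\hat K-K\prec\varepsilon$. On an overwhelming event, the flow exists for all $s\ge0$, satisfies $\|\hat K(s)-K\|\le\lambda/2$, and obeys*

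$$
\|r(s)\|\le e^{-\lambda s/2}\|r\|,\qquad \max_l\|g_l(s)-g_l\|+\|\hat K(s)-\hat K\|\le C\|r\|/\sqrt m. \tag{10}
$$

*On this event, $c$, $M$ and the limit of the flow depend holomorphically on the starting values. One event serves for a whole family of starting values as in (F1).*

*Proof.* Lemma A.1 gives $r\prec1$. We have $g_l-W^\top u_l\prec\varepsilon$, so

$$
\hat K=\frac1m\sum_l(J^\top J)(W^\top u_l)+O_\prec(\varepsilon).
$$

This average has mean $K+O(1/(\mu m))$. By incoherence, it is a $C\sqrt{\mu+1/m}$-Lipschitz function of $W$. Gaussian concentration gives $\hat K-K\prec\varepsilon$.

It follows that the conditions

$$
\|r\|<\varepsilon^{-1},\quad \|g_l\|<\varepsilon^{-1},\quad \|\operatorname{Im}g_l\|<\sqrt\varepsilon,\quad \|\hat K-K\|<\lambda/4
$$

hold on an overwhelming event. By (F1), they hold simultaneously over a family.

Work on this event. While every $g_l(s)$ is within a small constant of $g_l$, the coefficients in the equation for $g_l$ are bounded and Lipschitz, and $\|\hat K(s)-K\|\le\lambda/2$. Then $\frac d{ds}\|r(s)\|^2\le-\lambda\|r(s)\|^2$, and integration gives (10). The displacement in (10) is $O(\varepsilon^{12})$, so the flow never leaves this neighborhood. The conditions above are open and the convergence is locally uniform. The limits are therefore holomorphic. $\square$

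Uniformity allows random choices such as $P=S^{-1/2}$, so the lemma covers the actual flow.

**Lemma A.3.** *Let $U$ be incoherent. Let $c^\circ,M^\circ,\hat K^\circ$ belong to the flow on the same task with $b$ neurons deleted, where $1\le b\le1/\mu$. They differ from $c,M,\hat K$ by $O_\prec(b/\sqrt m)$. If only neuron $j$ is deleted, then*

$$
c=c^\circ-m^{-1/2}\hat K^{-1}\psi(g_j)+O_\prec(1/m). \tag{11}
$$

*Proof.* Let $\tilde r(s)=r(s)-r^\circ(s)$ and $\Lambda=\int_0^\infty\|\tilde r(s)\|ds$. Grönwall's inequality and (10) give $\|g_l(s)-g_l^\circ(s)\|\le C\Lambda/\sqrt m$ for each retained neuron. Hence

$$
\|\hat K(s)-\hat K^\circ(s)\|\le C(b/m+\Lambda/\sqrt m).
$$

The difference of residuals satisfies $\|\tilde r(0)\|\le Cb/\sqrt m$ and

$$
\tfrac{d}{ds}\tilde r(s)=-\hat K(s)\tilde r(s)-\big(\hat K(s)-\hat K^\circ(s)\big)r^\circ(s).
$$

It follows that $\Lambda\le Cb/\sqrt m+C\|r^\circ\|(b/m+\Lambda/\sqrt m)$. Absorbing the last term gives $\Lambda\prec b/\sqrt m$, which proves the first claim.

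For $b=1$, integrate the differential equation and use (10). This gives $\tilde r(0)=\hat K(c-c^\circ)+O_\prec(1/m)$. Since $\tilde r(0)=-m^{-1/2}\psi(g_j)$, we obtain (11). $\square$

## Appendix B: The Effect of One Task

Fix an incoherent $U$, and let $\Delta_j$ be the change in $u_j$ caused by a fresh task. Integrating $\dot r=-\hat Kr$ gives $c=\hat K^{-1}r+O_\prec(m^{-1/2})$. For a fixed unit vector $e$, we have $G^\top e\prec1$, while $\|G\|=\sqrt p$. Thus (7) and (10) give

$$
\Delta_j=\frac{(G-u_jg_j^\top)J(g_j)\hat K^{-1}r}{p\sqrt m}+E_j,\qquad E_j\prec\frac1{\sqrt{mN}},\qquad e\cdot E_j\prec\frac1{\sqrt{mNp}}. \tag{12}
$$

In particular,

$$
\Delta_j\prec N^{-1/2},\qquad e\cdot\Delta_j\prec(Np)^{-1/2}. \tag{13}
$$

The weights stay on the sphere, so $u_j\cdot\Delta_j=-\|\Delta_j\|^2/2$. We may therefore write

$$
\mathbb E\Delta_j=-\frac{v_j}{2N}u_j+b_j,\qquad v_j=N\,\mathbb E\|\Delta_j\|^2,\qquad b_j\perp u_j. \tag{14}
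$$

**Lemma B.1.** *For incoherent $U$ and $j\ne l$,*

$$
b_j\prec\varepsilon^7/N,\qquad \mathbb E\,\Delta_j\cdot\Delta_l\prec\varepsilon^7/N,\qquad v_j-v\prec\varepsilon.
$$

*Proof.* **A cancellation.** Write $W=W^\perp+u_j\xi^\top$, where $\xi=W^\top u_j$ is independent of $W^\perp$. Hold $W^\perp$ fixed and let $\xi$ range over the complex ball of radius $\varepsilon^{-5}$. Then $S(\xi)=((W^\perp)^\top W^\perp+\xi\xi^\top)/p=I+O_\prec(\varepsilon^{13})$. For $l\ne j$,

$$
g_l(\xi)=S(\xi)^{-1/2}\Big(W^\top\big(u_l-(u_l\cdot u_j)u_j\big)+(u_l\cdot u_j)\xi\Big).
$$

These starting values have the form required by Lemma A.2. Let $c^\circ(\xi)$ belong to the flow with neuron $j$ deleted. On an overwhelming event determined by $W^\perp$, it is holomorphic and uniformly $O_\prec(1)$ on the ball.

Let $H(\xi)$ be any scalar function determined by $W^\perp$ that has these two properties. We claim that

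$$
\mathbb E\big[H(\xi)J(g_j)\big]\prec\varepsilon^{5\ell}. \tag{15}
$$

Expand $J(g_j)=J(\xi+(S^{-1/2}-I)\xi)$ about $\xi$ to order $\ell-1$. The remainder is $O_\prec(\varepsilon^{13\ell})$. Each other term is a polynomial in $S^{-1/2}-I$ times a function $\chi(\xi)$, where $\chi$ is a derivative of $J$ of order $k<\ell$ multiplied by a monomial of degree $k$. Such a $\chi$ is orthogonal to all polynomials of degree less than $\ell$, because $3\ell-1-2k\ge\ell$.

The factor multiplying $\chi$, including $H$, is holomorphic and $O_\prec(1)$ on the ball. The actual value of $\xi$ is $O_\prec(1)$. By Cauchy's estimates, this factor is within $O_\prec(\varepsilon^{5\ell})$ of its Taylor polynomial of degree $\ell-1$. The polynomial contributes zero to the expectation given $W^\perp$, which proves (15).

**The tangential drift.** Fix a unit vector $e\perp u_j$. During the flow, $e\cdot u_j(s)\prec(Np)^{-1/2}$. Hence (7) gives

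$$
N\,e\cdot\Delta_j=\sqrt m\,(G^\top e)^\top\int_0^\infty J(g_j(s))r(s)\,ds+O_\prec(1/p).
$$

We also have

$$
g_j(s)=g_j+m^{-1/2}J(g_j)\int_0^sr(s')\,ds'+O_\prec(m^{-1}+m^{-1/2}p^{-1}).
$$

Expanding $J$ and using (11), we obtain

$$
N\,e\cdot\Delta_j=\sqrt m\,(G^\top e)^\top J(g_j)c^\circ+(G^\top e)^\top\Psi(g_j;\hat K^{-1},M)+O_\prec(\varepsilon^{13}), \tag{16}
$$

where

$$
\Psi(g;\hat K^{-1},M)=-J(g)\hat K^{-1}\psi(g)+\sum_{i,k}M_{ik}\Gamma_{ik}\,\sigma''(g\cdot z_i)\,\sigma'(g\cdot z_k)\,z_i.
$$

The function $\Psi$ is odd in $g$ and linear in the pair $(\hat K^{-1},M)$. Since $G^\top e=S(\xi)^{-1/2}(W^\perp)^\top e$, equation (15) applies to the first term of (16). Its mean is $O_\prec(\sqrt m\,\varepsilon^{5\ell})=O_\prec(\varepsilon^7)$.

For the second term, delete neuron $j$ and all neurons with $|u_l\cdot e|>2\sqrt\mu$. If there are $b$ of the latter, then with suitable signs

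$$
4\mu b^2\le\Big\|\sum\pm u_l\Big\|^2\le b+\mu b^2.
$$

So at most $1+1/(3\mu)\le1/\mu$ neurons are deleted. By Lemma A.3, the deletion changes $(\hat K^{-1},M)$ by $O_\prec(\varepsilon^7)$. We may also replace $g_j$ by $\xi$ and $G^\top e$ by $\zeta=W^\top e$, at a cost of $O_\prec(\varepsilon^{13})$.

Condition on the part of $W$ orthogonal to $u_j$ and $e$. Let $H(\xi,\zeta)$ be the pair $(\hat K^{-1},M)$ after the deletion. The retained neurons satisfy $|u_l\cdot u_j|\le\varepsilon^6$ and $|u_l\cdot e|\le2\varepsilon^3$. By Lemma A.2, on an overwhelming event of the conditioning, $H$ is holomorphic and $O_\prec(1)$ for $\|\xi\|\le\varepsilon^{-5}$ and $\|\zeta\|\le\varepsilon^{-2}$. At the actual values of $\xi$ and $\zeta$, Cauchy's estimates give

$$
H(\xi,\zeta)=H(\xi,0)+H(0,\zeta)-H(0,0)+O_\prec(\varepsilon^7).
$$

Restrict $\xi$ and $\zeta$ to balls of half these radii, which is an overwhelming event and preserves their sign symmetries. Each of the three terms then contributes zero to $\mathbb E\,\zeta^\top\Psi(\xi;H)$, since its contribution is odd in $\zeta$ or in $\xi$. Thus $e\cdot b_j\prec\varepsilon^7/N$. Taking $e$ parallel to $b_j$ proves the first bound.

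**Second moments.** By (12) and Lemma A.3, for every $l$,

$$
N\,\Delta_j\cdot\Delta_l=(c^\circ)^\top J(g_j)^\top J(g_l)c^\circ+O_\prec(\varepsilon^{13}).
$$

For $l\ne j$, the function $J(g_l(\xi))$ is holomorphic and bounded, so (15) gives the second bound.

For $l=j$, replace $g_j$ by $\xi$ and $c^\circ(\xi)$ by $c^\circ(0)$, at a cost of $O_\prec(\varepsilon^5)$. The vector $c^\circ(0)$ is independent of $\xi$, and $\mathbb EJ(\xi)^\top J(\xi)=K$. Moreover, $c^\circ(0)=K^{-1}r+O_\prec(\varepsilon)$. Hence $v_j=\mathbb E\,r^\top K^{-1}r+O_\prec(\varepsilon)$. Equations (8) and (9) give $\mathbb E\,rr^\top=yy^\top+\Phi+O_\prec(\varepsilon)$, and the third bound follows. $\square$

**Lemma B.2.** *Suppose that $|u'_j\cdot u'_l|\le\mu/4$ for $j\ne l$, and that $\max_l\|u_l-u_l'\|\le\delta$, where $N^{-1/2}\le\delta\le\mu/8$. Train $U$ and $U'$ on the same fresh task. Then, for each fixed unit vector $e$,*

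$$
\mathbb E\|\Delta_j-\Delta'_j\|^2\le\frac{C\delta^2}N,\qquad \Delta_j-\Delta_j'\prec\frac\delta{\sqrt N},\qquad e\cdot(\Delta_j-\Delta_j')\prec\frac\delta{\sqrt{Np}},
$$

$$
|v_j-v_j'|\le C\delta,\qquad b_j-b_j'\prec\varepsilon\delta/N.
$$

*Proof.* We prove the bounds at distance of order $\mu$ and transfer them to distance $\delta$ by analyticity.

Let $u_l[w]$ be the vector $u_l'+w\mu(u_l-u_l')/(8\delta)$, divided by the square root of the sum of the squares of its entries. Then $U[0]=U'$ and $U[8\delta/\mu]=U$. For $w\in[0,1]$, each $u_l[w]$ is within $\mu/4$ of $u_l'$, so $U[w]$ is incoherent. For complex $|w|\le\varepsilon^{-5}$, it is within $\varepsilon$ of $u_l'$.

By Lemma A.2, there is an overwhelming event $\Omega$ on which $\Delta_j[w]$ is holomorphic and bounded by a constant on this disc. Put $X(w)=\Delta_j[w]\mathbf 1_\Omega$. For a large fixed $k$, Cauchy's estimates bound the $k$-th derivatives of $X(w)$ and of $(I-u_j[w]u_j[w]^\top)\mathbb EX(w)$ by $N^{-10}$ on $[0,1]$.

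Every smooth Banach-valued function $H$ on $[0,1]$ satisfies

$$
\sup\|H'\|\le C_k\big(\sup\|H-H(0)\|+\sup\|H^{(k)}\|\big). \tag{17}
$$

For scalar functions, this follows from Taylor's theorem and the equivalence of norms on polynomials of degree less than $k$. Applying linear functionals gives the general case.

Now let $w\in[0,1]$. On $\Omega$, each of $u_jg_j^\top$, $J(g_j)$, $\hat K^{-1}$ and $r$ is bounded in every $L^q$, and differs from its value at $w=0$ by at most $C_q\mu$ in $L^q$. For $r$, this follows from Lemma A.1 and (8). For the others, it follows from $\|G^\top(u_l[w]-u_l')\|_{L^q}\le C_q\mu$. Since $m^{-1/2}\le\varepsilon^7\mu$, equation (12) gives

$$
\|X(w)-X(0)\|_{L^q}\le\frac{C_q\mu}{\sqrt N},\qquad \|e\cdot(X(w)-X(0))\|_{L^q}\le\frac{C_q\mu}{\sqrt{Np}}.
$$

Lemma B.1 gives $b_j[w]\prec\varepsilon\mu/N$.

Apply (17) to $X$, to $e\cdot X$, and to $(I-u_j[w]u_j[w]^\top)\mathbb EX$. Integrating from $0$ to $8\delta/\mu$ replaces $\mu$ by $C\delta$ in these three bounds. The complement of $\Omega$ contributes less than any power of $N$, and Markov's inequality converts the $L^q$ bounds into $\prec$ bounds. Finally,

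$$
|v_j-v_j'|\le N\|\Delta_j-\Delta_j'\|_{L^2}\|\Delta_j+\Delta_j'\|_{L^2}\le C\delta.\qquad\square
$$

## Appendix C: Proof of Theorem 2.3

Time now counts tasks, and all times are at most $\alpha N$.

**The neurons remain incoherent.** Stop the process when some overlap $u_j\cdot u_l$ with $j\ne l$ first exceeds $\mu/4$ in absolute value. The initial overlaps are $O_\prec(p^{-1/2})$. The increment of an overlap is

$$
u_j\cdot\Delta_l+u_l\cdot\Delta_j+\Delta_j\cdot\Delta_l.
$$

By Lemma B.1, its conditional mean before stopping is

$$
-\frac{v_j+v_l}{2N}\,u_j\cdot u_l+O_\prec(\varepsilon^7/N).
$$

By (13) and (F3), the martingale part is $O_\prec(p^{-1/2})$. Since $v_j\le C$, Grönwall's inequality shows that all overlaps are $O_\prec(\varepsilon^7)$ up to and including the stopping time. As $\mu=\varepsilon^6$, the process is not stopped, with overwhelming probability. Lemma A.2 then shows that every task is fitted exactly.

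For fixed $s$, apply the same argument to $s'\mapsto u_j(s)\cdot u_l(s')$. Uniformly in $s\le s'$, it gives

$$
u_j(s)\cdot u_l(s')\prec\varepsilon^7\quad(j\ne l),\qquad u_j(s)\cdot u_j(s')=e^{-v(s'-s)/(2N)}+O_\prec(\varepsilon). \tag{18}
$$

This proves (6), since $\varepsilon^{1/2}=\min(m,p)^{-1/52}$.

**The run that skips task $t$ stays close.** Let $U'_s=U_s$ for $s<t$ and $U'_t=U_{t-1}$. After time $t$, train $U'$ on the same tasks as $U$. This run is independent of $O_t$, and it satisfies (18) with the skipped step not counted. Put $D_j(s)=u_j(s)-u_j'(s)$ and

$$
\delta_s=\max\Big(N^{-1/2},\ \max_{t\le s'\le s}\max_j\|D_j(s')\|\Big).
$$

By (13), $\delta_t\prec N^{-1/2}$. Condition on the first $t$ tasks. Stop when $\delta_s>C_*\delta_t$, for a large constant $C_*$, or when an overlap of $U'$ exceeds $\mu/4$. Before stopping, (14) and Lemmas B.1 and B.2 show that the conditional mean increment of $D_j$ is

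$$
-\frac v{2N}D_j-\frac{v_j-v_j'}{2N}u_j'+O_\prec(\varepsilon\delta_s/N). \tag{19}
$$

By Lemma B.2, the conditional mean increment of $\|D_j\|^2$ is therefore at most $C\delta_s^2/N$, with $C$ independent of $C_*$. Its martingale part is $O_\prec(\delta_t^2p^{-1/2})$. With overwhelming probability,

$$
\delta_s^2\le2\delta_t^2+\frac CN\sum_{t\le s'<s}\delta_{s'}^2,
$$

and so $\delta_s^2\le2e^{C\alpha}\delta_t^2$. Choosing $C_*^2>2e^{C\alpha}$, we find that the process is not stopped and that $\delta_s\prec N^{-1/2}$ throughout.

**The memory decays by $\rho$.** Let $G$ be the matrix of task $t$, and let $e=Gz/\sqrt p$. Since $U'$ is independent of $G$, we have $e\cdot u_j'(s)\prec p^{-1/2}$. Take the inner product of (19) with $e$. By Lemma B.2 and (F3), the martingale part of $e\cdot D_j$ is $O_\prec((Np)^{-1/2})$. Grönwall's inequality gives

$$
e\cdot D_j(t+\tau)=\rho\,e\cdot D_j(t)+O_\prec(\varepsilon N^{-1/2}).
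$$

Let $r=y-(f_{U_{t-1}}(Gz_i))_i$ be the residual at the start of task $t$. The vector $D_j(t)$ is given by (12), and $G^\top G=pI$. Hence

$$
Gz\cdot D_j(t+\tau)=\frac\rho{\sqrt m}\sum_i\gamma_i\,\sigma'\big(u_j(t-1)\cdot Gz_i\big)(K^{-1}r)_i+O_\prec\Big(\frac\varepsilon{\sqrt m}\Big).
$$

This quantity is $O_\prec(m^{-1/2})$. A first-order expansion of each neuron therefore gives

$$
f_{U_{t+\tau}}(Gz)=f_{U'_{t+\tau}}(Gz)+\rho\sum_i\gamma_i\,Z_i\,(K^{-1}r)_i+O_\prec(\varepsilon),
$$

where

$$
Z_i=\frac1m\sum_j\sigma'\big(u'_j(t+\tau)\cdot Gz\big)\,\sigma'\big(u_j(t-1)\cdot Gz_i\big).
$$

Condition on the run $U'$. Replacing $G$ by $W$ changes $Z_i$ by $O_\prec(p^{-1/2})$. The result is a $C\sqrt\mu$-Lipschitz function of $W$, and by (18) its mean is $\phi'(\rho\gamma_i)+O_\prec(\varepsilon)$. Gaussian concentration gives $Z_i=\phi'(\rho\gamma_i)+O_\prec(\varepsilon)$. Since $\rho\gamma_i\phi'(\rho\gamma_i)=\kappa(\rho\gamma_i)$,

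$$
f_{U_{t+\tau}}(Gz)=w_\rho^\top y+f_{U'_{t+\tau}}(Gz)-\sum_i(w_\rho)_if_{U_{t-1}}(Gz_i)+O_\prec(\varepsilon). \tag{20}
$$

**The risk.** Both networks on the right of (20) are independent of $G$. We compute their moments from (8), (9) and (18), up to errors $O_\prec(\varepsilon)$. Their outputs have mean zero. The first has variance $\phi(1)$, the outputs of the second have covariance $\Phi$, and the cross-covariance is $\phi(\rho\gamma)$.

Subtract $y_*$ from (20), square, and take expectations using (F2). The estimates are uniform in the test input, so we may also average over the test distribution. This yields $\mathcal R(\rho)+O_\prec(\varepsilon)$ and proves (5). $\square$

## Appendix D: Proof of Proposition 2.2

Clip all predictions to $[-\|y\|_\infty,\|y\|_\infty]$. This does not increase the training error, and it makes the error of each task bounded. For fixed $U$, the clipped predictions have mean zero, because $\sigma$ is odd and $-O_t$ has the same law as $O_t$. The expected clipped error is thus at least $\|y\|^2/n$. By Hoeffding's inequality, its average over $T$ tasks falls below $\|y\|^2/n-\eta/2$ with probability at most $e^{-\eta^2T/C}$.

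The clipped error is $C\sqrt N$-Lipschitz in the distance $\max_j\|u_j-u_j'\|$. The product of the spheres has a net of mesh $\eta/(2C\sqrt N)$ with at most $(C'\sqrt N/\eta)^N$ points. A union bound over this net completes the proof. $\square$

## Appendix E: Proof of Theorem 2.4

We use the coordinates and the equations (7) of Appendix A, but none of its lemmas.

**The limit $p\to\infty$.** Fix $m$. For a fresh task, let $g$ be the $m\times d$ matrix with rows $g_j$, and let $Y$ be its change during training. Since $\|r(s)\|$ is nonincreasing and $s_0$ is finite, $Y$ is a bounded function of $g$. It converges pointwise to the function obtained by omitting the terms $g_jg_j^\top/p$ from (7).

The flow only rescales the component of $u_j$ orthogonal to the columns of $G$, and the scale is fixed by $\|u_j\|=1$. With $\omega_j=g_j\cdot Y_j+\|Y_j\|^2/2$, this gives

$$
\Delta_j=\frac{GY_j}p-\Big(\frac{\omega_j}p+O(p^{-2})\Big)\Big(u_j-\frac{Gg_j}p\Big), \tag{21}
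$$

where the error bound holds in every $L^q$.

Let $Q=(u_j\cdot u_l)_{j,l}$. After task $t$, let $h=(u_j\cdot O_tx)_j$. By rotational invariance, $Q$ is a Markov chain, and so is $(Q,h)$ after time $t$. As $p\to\infty$, the columns of $g$ become independent $\mathcal N(0,Q)$ vectors. Under this limiting law, define

$$
A=\mathbb E[Yg^\top]Q^{-1}-\operatorname{diag}(\mathbb E\omega_j),\qquad B=\mathbb E[YY^\top].
$$

These are smooth functions of $Q\succ0$.

Reflection in the span of the weights shows that $\mathbb E[G^\top O_tx\mid g]=g^\top Q^{-1}h$. For bounded $h$, the vector $G^\top O_tx/\sqrt p$ is asymptotically standard Gaussian and independent of $g$. Hence (21) gives the following, uniformly on compact sets with $Q\succ0$:

- The mean increment of $Q$ is $(AQ+QA^\top+B)/p+o(1/p)$, and its second moment is $O(p^{-2})$.
- The increment of $h$ has mean $Ah/p+o(1/p)$, covariance $B/p+o(1/p)$, and fourth moment $O(p^{-2})$.

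A Markov chain with these moment limits converges, on the time scale of $p$ steps, to the corresponding diffusion whenever that diffusion is well posed [23, Chapter 7, Section 4]. Up to exit from a compact set, the limit is

$$
\frac{dQ}{d\theta}=AQ+QA^\top+B,\qquad Q(0)=I,\qquad dh=Ah\,d\theta+B^{1/2}d\mathsf W, \tag{22}
$$

where $\mathsf W$ is a Brownian motion. The process $h$ starts at time $\theta_0$ from $(g+Y)z$, where $g$ and $Y$ belong to task $t$.

**Reduction to one variable.** Let $\Pi=\mathbf 1\mathbf 1^\top/m$. By uniqueness and the symmetry among neurons, each of $Q,A,B$ is a combination of $\Pi$ and $I-\Pi$. Call the respective pairs of eigenvalues $(\nu,\bar\nu)$, $(A_1,\bar A)$ and $(B_1,\bar B)$. Then $\nu+(m-1)\bar\nu=m$, and

$$
\nu'=2A_1\nu+B_1,\qquad \bar\nu'=2\bar A\bar\nu+\bar B. \tag{23}
$$

**The limit $m\to\infty$.** Let $\nu$ range over a compact subset of $(0,\infty)$, so that $\|Q\|$ is bounded. By Gaussian concentration, $r$ has bounded moments. Averages over neurons of bounded Lipschitz functions are within $O(m^{-1/2})$ of their means in every $L^q$. Thus (7) gives, in every $L^q$,

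$$
Y_j=m^{-1/2}J(g_j)Lr+O(1/m),\qquad m^{-1/2}\sum_jY_j=\sigma_1\sum_i(Lr)_iz_i+O(m^{-1/2}). \tag{24}
$$

The off-diagonal entries of $Q$ equal $(\nu-1)/(m-1)$, so (9) gives $\mathbb E[Lr(Lr)^\top]=V(\nu)+o(1)$. Gaussian integration by parts gives $\mathbb E[r_i\,m^{-1/2}\sum_lg_l]=-\sigma_1\nu z_i$. Also, $\mathbb E\omega_j=O(m^{-1/2})$. Substituting (24) into the definitions of $A$ and $B$, and using $\operatorname{tr}B=B_1+(m-1)\bar B$, we obtain

$$
A_1=-\sigma_1^2\operatorname{tr}(\Gamma L)+o(1),\qquad B_1=\sigma_1^2\operatorname{tr}(\Gamma V(\nu))+o(1),\qquad m\bar B=\operatorname{tr}(\bar\kappa(\Gamma)V(\nu))+o(1).
$$

Up to $o(1)$, the first equation in (23) therefore has an affine right side. Its slope is negative, because $\sigma_1^2L\Gamma L\preceq LKL\preceq L$. Its value at $\nu=0$ is positive, because $\Phi-\sigma_1^2\Gamma\succ0$. Its zero is $\nu_*>0$.

For large $m$, it follows that $\nu$ stays in a fixed compact subset of $(0,\infty)$. So (22) is well posed for all time, and

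$$
|\nu(\theta')-\nu_*|\le Ce^{-\theta'/C}+o(1),\qquad \bar\nu=1+O(1/m).
$$

By (23), $\bar A=(\bar\nu'-\bar B)/(2\bar\nu)$. Integrating over $[\theta_0,\theta_0+\theta]$ gives

$$
e^{\int A_1}=e^{-\sigma_1^2\operatorname{tr}(\Gamma L)\theta}+o(1),\qquad e^{\int\bar A}=e^{-\bar v\theta/(2m)}+o(1).
$$

The leading terms are the limits of $\rho_1$ and $\bar\rho$ as $p\to\infty$, and we denote them by the same symbols.

**The prediction.** The equation for $h$ is linear, so

$$
h(\theta_0+\theta)=h'+e^{\int A_1}\,\Pi Yz+e^{\int\bar A}\,(I-\Pi)Yz,
$$

where $h'$ is the solution started from $gz$. The vector $h'$ is centered and jointly Gaussian with $g$. It has covariance $Q(\theta_0+\theta)$, and $\mathbb E[h_j'g_j]=(\bar\rho+o(1))z$.

Expand $m^{-1/2}\sum_j\sigma(h_j)$ to first order about $h'$. By (24) and Gaussian concentration, it equals

$$
\frac1{\sqrt m}\sum_j\sigma(h_j')+\sum_i\Big[\rho_1\sigma_1^2\gamma_i+\bar\rho\gamma_i\big(\phi'(\bar\rho\gamma_i)-\sigma_1^2\big)\Big](Lr)_i+o(1)
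$$

in $L^2$. The first sum has mean zero, $\mathbb Er=y$, and the bracket equals $\rho_1\sigma_1^2\gamma_i+\bar\kappa(\bar\rho\gamma_i)$. For fixed $m$ the output is bounded, so convergence in law as $p\to\infty$ implies convergence of its mean. This proves the theorem. $\square$
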